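# Beating the Factor Two in Insertion Heuristics for Central Cycle Problems

Claude

*Autonomous unpublished manuscript*

A farthest insertion heuristic builds a central cycle by repeatedly adding the node that is worst served. Lamb's modified heuristic changes a bounded number of edges at each step, with a factor of two in its bounds for both eccentricity and length. This paper lowers the factor for length, assuming that distances obey the triangle inequality and that nodes are added in farthest order. It gives a deterministic polynomial-time heuristic that changes $O(\varepsilon^{-4})$ edges at every step and keeps every cycle within a factor $15/8+\varepsilon$ of the shortest cycle on the same nodes. The same cycles are within a factor $3/2+\varepsilon$, apart from an additive term equal to the diameter of the network. If computing time is unlimited, that term can be removed while the number of changes per step still depends only on $\varepsilon$. No factor below $5/4$ is possible with $o(n)$ changes per step on networks of $n$ nodes.

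keywords: tour, cycle, centre, eccentricity, farthest insertion, recourse

## 1. INTRODUCTION

A mobile service should pass close to all of its customers without travelling far. When the number of stops is not known in advance, it is natural to let the service grow, each new stop going to the customer who is farthest from it. We then want every intermediate route to be short. We also want each route to resemble the one before, so that adding a stop does not mean replanning the whole service.

Lamb [13] studies heuristics of this kind. His modified insertion heuristic changes only a few edges at each step. His main theorem bounds the length of its $k$th circuit by $2(1-1/k)$ times that of a shortest circuit on the same nodes. With farthest insertion, the eccentricity is also within a factor two of the best possible with $k$ nodes.

The factor for eccentricity cannot be improved by any method that adds nodes one at a time [12]. This paper improves the factor for length. For farthest insertion under the triangle inequality, we obtain $15/8+\varepsilon$ in polynomial time, and $3/2+\varepsilon$ if we may solve travelling salesman problems exactly. In both cases the number of edges changed at *every* step is bounded in terms of $\varepsilon$ alone. As far as we know, no factor below two has been published under this restriction. There is a price: Lamb states his length bound for any order of insertion, and his heuristic is faster and changes fewer edges.

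Section 2 fixes notation and Section 3 describes earlier work. Section 4 presents the heuristic and proves the main theorem. Section 5 gives upper and lower bounds when time is unlimited.

## 2. DEFINITIONS

Our network is a complete graph on $n$ nodes with positive symmetric distances $d(u,v)$ that obey the triangle inequality. Its *diameter* $D$ is the largest distance. The *eccentricity* of a set of nodes $U$, or of a subgraph on $U$, is $\max_v d(v,U)$.

Subgraphs may have parallel edges. We write $w(H)$ for the weight (total length) of $H$ and $\partial H$ for its set of nodes of odd degree. We write $H+H'$ for a union in which multiplicities add, and $\triangle$ for the symmetric difference of sets.

A *subtour on $U$* is a connected graph with node set $U$ and all degrees even. It is a *circuit* if no degree exceeds two. Let $\tau(U)$ be the least weight of a circuit on $U$. By shortcutting, every subtour on $U$ or on a superset of $U$ weighs at least $\tau(U)$.

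In a *farthest order* $v_1,v_2,\ldots$ the first node is arbitrary, and $v_k$ maximises the distance to $V_{k-1}=\{v_1,\ldots,v_{k-1}\}$. Call this distance $r_k$ and put $\tau_k=\tau(V_k)$. The $r_k$ are nonincreasing, so the nodes of $V_k$ are pairwise at least $r_k$ apart. Hence

$$r_k\le \tau_k/k\qquad(k\ge2). \tag{1}$$

A *modified farthest insertion heuristic* produces a circuit $C_k$ on $V_k$ for each $k$. It has *budget* $b$ if $C_k$ and $C_{k-1}$ always differ in at most $b$ edges.

An *$X$-join* is a set of edges $J$ with $\partial J=X$. We use three standard facts [3, 18].

- **(J1)** A connected graph contains an $X$-join for every set $X$ of evenly many of its nodes. In a tree this join is unique.
- **(J2)** An $X$-join contains edge-disjoint paths that pair up $X$. Replacing each path by the edge between its ends gives a perfect matching on $X$ of no greater weight.
- **(J3)** A minimum-weight perfect matching on $X\subseteq U$ is therefore a minimum $X$-join. It weighs at most $\tau(U)/2$ and can be found in time $O(|X|^3)$.

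A *join for* a spanning tree $T$ is a $\partial T$-join. If $A$ is a join for $T$, then $T+A$ is a subtour.

A *route* is a sequence of subtours on one set of nodes. Passing from one to the next is a *move*, whose *size* is the number of edges added or deleted. The *height* of a route is the largest weight of a subtour in it. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

## 3. BACKGROUND

Dyer and Frieze [5] and Gonzalez [6] show that the eccentricity of $V_k$ is at most twice that of any $k$ nodes. Kozma [12] shows that no rule for choosing nested sets guarantees a smaller factor, even with unlimited time.

Rosenkrantz *et al.* [17] give a logarithmic bound on the length ratio when each node is simply put in its cheapest position. For a single fixed set of nodes, Christofides [3] and Serdyukov [19] obtain the factor $3/2$ by adding a minimum join to a minimum spanning tree. Karlin *et al.* [11] improve this very slightly. Applying such an algorithm afresh at each step gives no control over the number of edges changed.

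Limits on changes have been studied for arbitrary orders since Imase and Waxman [9]. Megow *et al.* [15] maintain a tour within a factor $2+\varepsilon$ with a number of changes that is constant on average. The spanning trees of Gu *et al.* [7] give a larger constant factor with a constant number at every step. These tours, like Lamb's, are bounded by twice the weight of a tree. That comparison cannot give a factor below two, as equally spaced nodes on a ring show. Nor can the tree always be kept minimum with few changes, as the argument in [13] supposes: consider the centre of a star arriving after its leaves. Our proofs do not depend on that argument.

We borrow several ideas. Spreading a reconstruction over many steps is the global rebuilding of Overmars [16]. Solomon and Solomon [20] use gradual transformations of matchings and spanning forests to bound changes per step, and Ito *et al.* [10] give the tree transformation used in Lemma 5. Lemma 1 extends the stable shortcutting of [15] from doubled trees to subtours. Lemma 2 is a simple form of ball growing [14], and Lemma 3 rests on the cycle lemma [4]. Removing a join from a doubled tree, as in Lemma 4, is familiar from the path version of the travelling salesman problem (TSP) [8]. What is new here is the control of the height of a route between two good subtours.

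## 4. BOUNDS ON A GRADUAL INSERTION HEURISTIC

By (1), the next $\varepsilon k$ nodes after step $k$ can be attached at little cost. We use those steps to move gradually towards a good subtour on $V_k$, which we call the *target*. The difficulty is that a subtour halfway between two good ones may be long. Indeed, Section 5 shows that some loss is unavoidable.

Fix $0<\varepsilon\le1/2$. Put $k_0=\lceil\varepsilon^{-2}\rceil$ and $k_{i+1}=k_i+\lceil\varepsilon k_i\rceil$, so that $k_{i+1}-k_i\le2\varepsilon k_i$. The *spur* of $v_k$ consists of two copies of an edge from $v_k$ to a nearest node of $V_{k-1}$.

To turn a subtour $S$ into a circuit, add a loop at each node and take an Euler circuit. We call this a *tracing* of $S$. Visiting the nodes in the order of their loops gives a circuit of weight at most $w(S)$.

FIG. 1 describes the heuristic. We specify its targets and routes below, and it may be stopped after any step.

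```
For k = 1, ..., k_0:
    Choose a farthest node v_k (any node if k = 1).
    Let H_k be the target on V_k.
    Let C_k be the circuit of a tracing of H_k.
For i = 0, 1, 2, ...:
    Let Q = H_{k_i}. Plan a route from Q to the target on V_{k_i}.
    For k = k_i + 1, ..., k_{i+1}:
        Choose a farthest node v_k.
        Advance Q by an equal share, rounded up, of the moves of the route.
        Let H_k be Q plus the spurs of v_{k_i + 1}, ..., v_k.
        Update the tracing by Lemma 1 and let C_k be its circuit.
```

FIG. 1. Pseudocode for the gradual insertion heuristic.

By (1), the spurs added in a phase up to step $k$ weigh at most $4\varepsilon\tau_k$. Thus, for $k_i<k\le k_{i+1}$,

$$w(C_k)\le(\text{height of the route of phase }i)+4\varepsilon\tau_k. \tag{2}$$

The route of phase $0$ needs no moves. Each later route starts from the previous target together with the spurs of the previous phase.

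**Lemma 1** *Let $S$ and $S'$ be subtours that differ in at most $h\ge1$ edges, with every node of $S$ in $S'$. Any tracing of $S$ can be changed to a tracing of $S'$ so that their circuits differ in $O(h)$ edges.*

*Proof.* Cut the tracing open and remove the deleted edges. Regard each new edge and each new loop as a trail of its own. We now have $O(h)$ trails that partition the edges and loops of $S'$. Every node has an even number of trail ends, so the trails can be joined end to end into $O(h)$ closed trails. While more than one remains, two share a node because $S'$ is connected. Cut both there and splice them together.

The resulting tracing consists of $O(h)$ stretches. Each is a new edge, a new loop, or part of the old tracing, possibly reversed. Loops that are consecutive within a stretch were consecutive before. Hence the circuit gains $O(h)$ edges, and it loses no more than it gains. ∎

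Given a partition of the nodes into *cells*, call an edge *crossing* if its ends lie in different cells.

**Lemma 2** *Let $H$ be a graph on $U$ and let $\delta>0$. We can partition $U$ into cells of diameter at most $\delta$ so that $H$ has at most $(1+4\tau(U)/\delta)\cdot4w(H)/\delta$ crossing edges.*

*Proof.* Choose an unassigned node as the centre of a ball. An edge $uv$ leaves the ball for a set of radii of measure at most $d(u,v)$. So for some radius in $[\delta/4,\delta/2]$ at most $4w(H)/\delta$ edges leave it. Make the unassigned nodes in this ball a cell, and repeat.

The centres are more than $\delta/4$ apart, so there are at most $1+4\tau(U)/\delta$ of them. Every crossing edge leaves the ball of the earlier of its two cells. ∎

**Lemma 3** *Suppose finitely many items are arranged in disjoint cyclic lists. Each item $e$ has values $x(e)\ge0$ and $y(e)\in\mathbb R$, and the $x(e)$ sum to $t$. We can order the lists, and choose a starting point in each, so that every initial segment $I$ of the resulting sequence and its complement $\bar I$ satisfy*

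$$\min\{x(I)+y(I),\;x(\bar I)-y(\bar I)\}\le t/2 .$$

*Proof.* We show first that, for any values $z(e)$ with total $Z$, all partial sums can be kept at most $\max\{0,Z\}$. Take the lists in increasing order of their totals. The partial sums at the ends of lists first fall and then rise, so they obey the bound.

In a list of $m$ items with total $s$, subtract $s/m$ from each value and start just after a largest partial sum. The first $j$ original values then sum to at most $js/m$. So no partial sum inside a list exceeds the larger of those at its two ends.

Let $Y$ be the sum of the $y(e)$. If $t>0$, use $z(e)=y(e)-Yx(e)/t$ and put $\lambda=x(I)/t$. If $t=0$, use $z=y$, and put $\lambda=0$ when $Y\le0$ and $\lambda=1$ otherwise. In each case $x(I)=\lambda t$ and $y(I)\le\lambda Y$.

The two quantities in the lemma are therefore at most $\lambda(t+Y)$ and $(1-\lambda)(t-Y)$. Their average with weights $1-\lambda$ and $\lambda$ is at most $2\lambda(1-\lambda)t\le t/2$. ∎

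The next lemma is the main step. We can replace one join by another edge by edge, repairing parity with a chord, but the chord may be as long as the diameter. To avoid this we work inside small cells, at the cost of an auxiliary matching. We bound that matching in two ways, and pay for only half of it.

**Lemma 4** *Let $T$ be a spanning tree on a set $U$ of at most $k$ nodes and of diameter at most $\Delta$. Let $A$ be a join for $T$ with $O(k)$ edges, and let $B$ be a minimum-weight perfect matching on $\partial T$. Put $W=w(T)+w(A)$. There is a route from $T+A$ to $T+B$ with $O(k)$ moves of size $O(\varepsilon^{-2})$ and height at most*

$$W+\min\{\Delta,\;W/4+\varepsilon W\}.$$

*Proof.* Suppose for the moment that we have cells of diameter at most $\delta$, a partition of $A\triangle B$ into sets $F$ and $R$, and a perfect matching $P$ on $X=\partial R=\partial F$. Suppose also that neither $R$ nor $P$ has a crossing edge.

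All degrees in $R+P$ are even, so it splits into circuits, each inside a cell. Apply Lemma 3 to these circuits. Give an edge from $P$ the values $x=w(e)$ and $y=0$. Give an edge from $R$ the value $x=0$, with $y=w(e)$ if it is in $B$ and $y=-w(e)$ if it is in $A$.

Let $R_I$ and $P_I$ be the parts of $R$ and $P$ in an initial segment $I$. Let $c$ consist of the edge from the start of the current circuit to the node reached, or be empty if these nodes coincide. Then $w(c)\le\delta$, and both

$$J=A\triangle R_I\triangle P_I\triangle c,\qquad J'=J\triangle F\triangle P=B\triangle(R\setminus R_I)\triangle(P\setminus P_I)\triangle c$$

are joins for $T$. Their weights satisfy

$$w(J)\le w(A)+x(I)+y(I)+\delta,\qquad w(J')\le w(B)+x(\bar I)-y(\bar I)+\delta.$$

For the empty segment $J=A$, and for the full segment $J'=B$. Start with $A$, take the lighter of $J$ and $J'$ for each segment in turn, and finish with $B$. Adding $T$ gives a route of $O(k)$ moves, each of size at most $|F|+|P|+3$. Since $w(B)\le w(A)$, its height is at most

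$$W+w(P)/2+\delta. \tag{3}$$

Taking a single cell and $F=P=\emptyset$ gives the bound $W+\Delta$.

For the other bound, apply Lemma 2 to $T+A+B$ with $\delta=\varepsilon W$. This graph weighs at most $2W$ and $\tau(U)\le W$, so it has $h=O(\varepsilon^{-2})$ crossing edges. Deleting the crossing edges of $T$ leaves at most $h+1$ subtrees.

Contract each subtree to a point and consider the noncrossing edges of $A\triangle B$ in the contracted graph. Remove circuits, including loops, until a forest remains. Let $R$ be the set of edges removed. Let $F$ consist of the remaining forest and the crossing edges of $A\triangle B$. Then $|F|\le2h$.

Each contracted subtree has even degree in $R$, and so contains evenly many nodes of $X=\partial R$. By (J1), the $X$-join $T_X$ in $T$ lies within these subtrees. Thus $R$ and $T_X$ are both $X$-joins without crossing edges. Let $P$ be the matching that (J2) gives from the lighter of them. It has no crossing edges, and $|P|=|X|/2\le|F|$.

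Since $F$ and $R$ partition $A\triangle B$,

$$w(R)\le w(A)+w(B)-w(F).$$

Moreover, $(T\setminus T_X)\triangle F$ is a join for $T$. The minimality of $B$ therefore gives

$$w(T_X)\le w(T)-w(B)+w(F).$$

Adding these inequalities yields $2w(P)\le w(R)+w(T_X)\le W$. So (3) is at most $W+W/4+\varepsilon W$. ∎

We can now change the tree as well, provided that its new edges are short.

**Lemma 5** *Let $U$ have at most $k$ nodes, diameter at most $\Delta$ and $\tau(U)\le L$. Let $T$ and $T'$ be spanning trees on $U$ of weight at most $L$, with no edge of $T'\setminus T$ longer than $\varepsilon L$. Let $A$ and $A'$ be joins for them, with $O(k)$ edges, such that $T+A$ and $T'+A'$ weigh at most $3L/2$. There is a route from $T+A$ to $T'+A'$ with $O(k/\varepsilon)$ moves of size $O(\varepsilon^{-2})$ and height at most*

$$3L/2+\min\{\Delta,\;3L/8\}+O(\varepsilon L).$$

*Proof.* If $T\ne T'$, choose $f\in T\setminus T'$. The path of $T'$ between the ends of $f$ contains an edge $f'$ that joins the two components of $T-f$. Both $T-f+f'$ and $T'-f'+f$ are trees, and at least one of these exchanges does not increase weight. By induction on $|T\setminus T'|$, we can pass from $T$ to $T'$ through trees of weight at most $L$, each step replacing an edge of $T\setminus T'$ by one of $T'\setminus T$.

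Divide the exchanges into $O(1/\varepsilon)$ consecutive batches, in each of which the entering edges weigh at most $2\varepsilon L$.

Use Lemma 4 to replace $A$ by a minimum matching. At the start of a batch we then have a tree and its minimum matching, of total weight at most $3L/2$ by (J3). Add two copies of each entering edge, one pair at a time. The subtour now contains the tree at the end of the batch. Set aside one copy of that tree and delete pairs of parallel edges from the rest, one pair at a time. This leaves the new tree and a join for it with $O(k)$ edges. Use Lemma 4 to replace that join by a minimum matching. After the last batch, use Lemma 4 in reverse to reach $T'+A'$.

The additions and deletions keep the weight at most $(3/2+4\varepsilon)L$, and every use of Lemma 4 has $W\le(3/2+4\varepsilon)L$. The bounds follow. ∎

**Theorem 1** *For every $0<\varepsilon\le1/2$ there is a deterministic modified farthest insertion heuristic with budget $O(\varepsilon^{-4})$ such that, for every network obeying the triangle inequality, every farthest order and every $k$,*

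$$w(C_k)\le\min\left\{\tfrac{15}{8}\tau_k,\;\tfrac32\tau_k+D\right\}+\varepsilon\tau_k .$$

*The eccentricity of $C_k$ is at most twice that of any subtour with at most $k$ nodes. The first $p$ steps take time $O(np)+O_\varepsilon(p^3)$.*

*Proof.* The target on $V_k$ is a spanning tree $T_k$ plus a minimum matching on $\partial T_k$. For $k\le k_0$, let $T_k$ be a minimum spanning tree. For these steps $w(C_k)\le3\tau_k/2$, and at most $2k_0$ edges change.

Put $\theta=\varepsilon w(T_{k_0})$ and let $\Phi$ be the set of edges of $T_{k_0}$ longer than $\theta$. Then $|\Phi|\le1/\varepsilon$. For $k>k_0$, let $T_k$ be a lightest spanning tree on $V_k$ that contains $\Phi$. We need two properties of this tree.

First, no edge of $T_k\setminus\Phi$ is longer than $\theta$. By (1), every node is within distance

$$r=r_{k_0}\le\varepsilon^2\tau_{k_0}\le2\varepsilon^2w(T_{k_0})\le\theta$$

of $V_{k_0}$. So $\Phi$ and the edges of length at most $\theta$ connect $V_k$, and a longer edge outside $\Phi$ could be exchanged for one of them.

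Second, $w(T_k)\le(1+2\varepsilon)\tau_k$. For $f\in\Phi$, take the cut of $V_{k_0}$ given by $T_{k_0}-f$. Extend it to $V_k$ by putting each node on the side of a nearest node of $V_{k_0}$. Since $T_{k_0}$ is minimum, every edge across the extended cut has length at least $w(f)-2r$. No other edge of $\Phi$ lies across it.

Start with a minimum spanning tree on $V_k$ and insert each missing $f\in\Phi$. Each time, delete another edge of the resulting circuit that lies across the cut for $f$. We obtain a tree containing $\Phi$, and the weight has risen by at most $2r|\Phi|\le2\varepsilon\tau_k$. This proves the second property.

Now consider a phase $i\ge1$ and put $L=(1+4\varepsilon)\tau_{k_i}$. The phase starts from $T+A$, where $T$ is $T_{k_{i-1}}$ with one edge from each spur of the previous phase, and $A$ is the old matching with the other edges of those spurs. Thus

$$w(T)\le(1+4\varepsilon)\tau_{k_i}=L,\qquad w(T+A)\le(3/2+6\varepsilon)\tau_{k_i}=3L/2.$$

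The new target satisfies the same bounds. Both trees contain $\Phi$, so every entering edge has length at most $\theta\le\varepsilon L$. Lemma 5 therefore supplies a route.

Its $O(k_i/\varepsilon)$ moves are shared among at least $\varepsilon k_i$ steps. Each step makes $O(\varepsilon^{-2})$ moves of size $O(\varepsilon^{-2})$ and adds one spur. By Lemma 1 the budget is $O(\varepsilon^{-4})$. By (2) and $\tau_{k_i}\le\tau_k$,

$$w(C_k)\le\tfrac32\tau_k+\min\{D,\tfrac38\tau_k\}+O(\varepsilon\tau_k).$$

Dividing $\varepsilon$ by an absolute constant gives the stated bound.

For $k<n$ the eccentricity of $C_k$ is $r_{k+1}$. Given any set of at most $k$ nodes, two members of $V_{k+1}$ have the same nearest node in it. They are at least $r_{k+1}$ apart, so that set has eccentricity at least $r_{k+1}/2$, as in [5, 6].

Finally, we maintain the distance from each node to $V_k$ in time $O(n)$ per step. A phase on $k$ nodes needs $O(1/\varepsilon)$ matchings, each found in time $O(k^3)$. Its trees and cells take time $O_\varepsilon(k^2)$. Each exchange, move and update of the tracing takes time $O_\varepsilon(k)$. The $k_i$ grow geometrically, so the total is $O(np)+O_\varepsilon(p^3)$. ∎

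## 5. BOUNDS WITHOUT A LIMIT ON TIME

The factor $15/8$ is the product of $3/2$, for the targets, and $5/4$, for the routes. We now ask how much is lost through the budget alone. We show first that any two subtours can be connected with a loss of about $3/2$. Call a route on at most $k$ nodes *economical* if it has $O_\varepsilon(k)$ moves of size $O_\varepsilon(1)$.

We use the following observation twice. If $g\ge0$ is a step function with integral at most $M$, and $a,s>0$, then

$$\rho\,g(\rho)\le M/s\quad\text{for some }\rho\in[a,ae^{s}]. \tag{4}$$

Otherwise the integral over that interval would exceed $M$.

**Lemma 6** *Let $S$ and $S'$ be subtours on the same set of at most $k$ nodes, with $O(k)$ edges and weights at most $L=O(1)$. Suppose the nodes are partitioned into cells so that $S+S'$ has $h=O_\varepsilon(1)$ crossing edges and weight at most $\varepsilon$ inside each cell. There is an economical route from $S$ to $S'$ of height at most $3L/2+O(\varepsilon)$.*

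*Proof.* Let $g(\rho)$ count the edges of $S+S'$ longer than $\rho$. Its integral is at most $2L$. Apply (4) with $s=1/\varepsilon$ and $ae^s=\varepsilon/(h+1)$. Call an edge *free* if it is crossing or longer than the resulting $\rho$. The number $m$ of free edges satisfies $m\rho=O(\varepsilon)$, and so $m=O_\varepsilon(1)$.

Call the components of $S+S'$ without its free edges *pieces*. Each piece lies inside a cell. Without its free edges, $S$ has at most $m+1$ components. So we can make it connected on every piece by adding two copies each of at most $m$ nonfree edges of $S'$. Do this, and do the same for $S'$. This takes one move at each end of the route and adds weight $O(\varepsilon)$. We keep the names $S$ and $S'$.

Let $E$ and $E'$ be the free edges of $S$ and $S'$. Let $S_c$ and $S'_c$ be their other edges in piece $c$. Both are connected, span the piece and weigh at most $2\varepsilon$. By (J1) and (J2), there is a perfect matching $P_c$ on $\partial S_c\triangle\partial S'_c$ with $w(P_c)\le w(S_c)$. Every matched node is an end of a free edge, so these matchings have at most $m$ edges altogether.

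For a set $I$ of pieces put

$$K_I=E+\sum_{c\in I}(S'_c+P_c)+\sum_{c\notin I}S_c,\qquad K'_I=E'+\sum_{c\in I}S'_c+\sum_{c\notin I}(S_c+P_c).$$

All degrees in these graphs are even. They are connected on each piece, and each of $E$ and $E'$ connects the pieces. So both are subtours, and they differ in $O_\varepsilon(1)$ edges.

Put $x(c)=w(P_c)$ and $y(c)=w(S'_c)-w(S_c)$. Then

$$w(K_I)=w(S)+x(I)+y(I),\qquad w(K'_I)=w(S')+x(\bar I)-y(\bar I),$$

and the $x(c)$ sum to at most $w(S)$. Order the pieces by Lemma 3, using lists of one item. For every initial segment $I$, the lighter of $K_I$ and $K'_I$ weighs at most $3L/2+O(\varepsilon)$.

It remains to pass from $I$ to $I\cup\{c\}$. The graph $Z=S_c+S'_c+P_c$ has even degrees and weight at most $6\varepsilon$, and

$$K_I+Z=K_{I\cup\{c\}}+2S_c,\qquad K'_{I\cup\{c\}}+Z=K'_I+2S'_c.$$

Any graph with even degrees can be added to a subtour by building each of its circuits as a growing path closed by a chord. This takes one move of size at most three per edge, and the weight never exceeds its final value. Reversing the moves removes the graph. So we can advance either family by one piece with extra weight $O(\varepsilon)$.

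Start from $S=K_\emptyset$ and switch to the lighter family before each advance. When $I$ contains every piece, finish at $K'_I=S'$. ∎

**Lemma 7** *Any two subtours $S$ and $S'$ on the same $k$ nodes, with $O(k)$ edges and weights at most $L$, are connected by an economical route of height at most $(3/2+O(\varepsilon))L$.*

*Proof.* Scale so that $L=1$, and put $\delta=\tfrac12\varepsilon^2e^{-1/\varepsilon^2}$. Call a node *heavy* if the edges of $S+S'$ with both ends within $\delta$ of it weigh more than $\varepsilon$. Take a maximal set of heavy nodes pairwise more than $2\delta$ apart. It has at most $2/\varepsilon$ members.

Consider balls of radius $\rho$ about these nodes. Let $g(\rho)$ be the sum, over the balls, of the number of edges of $S+S'$ leaving each. Its integral is at most $4/\varepsilon$. By (4) we can choose $\rho\in[2\delta,\varepsilon^2]$ with $\rho g(\rho)\le4\varepsilon$. The balls then contain every heavy node. Assign each node in a ball to the first ball containing it, and call the resulting nonempty sets *clusters*. At most $g(\rho)=O_\varepsilon(1)$ edges leave clusters.

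Choose a root in each cluster. Replace every edge that leaves a cluster by the path between its ends through the roots of the clusters containing those ends. This adds weight at most $8\rho g(\rho)\le32\varepsilon$ and takes one move at each end of the route.

A cluster is now attached to the rest only at its root. So each of $S$ and $S'$ splits into *parts*: a subtour on each cluster, and an outer subtour on the roots and the unclustered nodes. (The degree of a root within its cluster is even because all the other degrees there are even.) We may replace any part by another subtour on the same nodes.

We claim that the two versions of a part, of which the heavier weighs $L'$, are connected by an economical route of height at most $3L'/2+O(\varepsilon)$.

For a cluster, delete pairs of parallel edges outside a spanning tree, so that each version becomes a tree plus a join. The diameter is at most $2\varepsilon^2\le\varepsilon(L'+2\varepsilon)$. So Lemma 5 applies with $L'+2\varepsilon$ in place of $L$ and with $\Delta=2\varepsilon^2$.

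For the outer part, use Lemma 2 to partition the unclustered nodes into cells of diameter at most $\delta$, and make each root a cell of its own. There are $O_\varepsilon(1)$ crossing edges, including those at roots. No unclustered node is heavy, so the weight inside each cell is at most $\varepsilon$. Lemma 6 now proves the claim.

Starting from $S$, replace, one at a time, each part whose version in $S'$ is lighter. The total weight never exceeds $3w(S)/2+O(\varepsilon)$. Starting from $S'$, replace the remaining parts in the same way. The two routes end at the same subtour, so together they give the required route. ∎

**Theorem 2** *Let $0<\varepsilon\le1/2$, and suppose we may call an algorithm that finds a circuit on $V_k$ of weight at most $\alpha\tau_k$. There is a modified farthest insertion heuristic with budget $O_\varepsilon(1)$ such that $w(C_k)\le(3/2+\varepsilon)\alpha\tau_k$ for every $k$. In particular, an exact TSP algorithm gives the factor $3/2+\varepsilon$.*

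*Proof.* Use the circuits found by the algorithm as the targets in FIG. 1. For the route of phase $i\ge1$, use Lemma 7 with $L=(1+4\varepsilon)\alpha\tau_{k_i}$. Each step makes $O_\varepsilon(1)$ moves of size $O_\varepsilon(1)$. The result follows from Lemma 1 and (2), after dividing $\varepsilon$ by a constant. ∎

We finish by showing that the budget forces a loss, even if the whole order is known in advance.

**Theorem 3** *For every $\varepsilon>0$ there are a constant $\gamma>0$ and arbitrarily large networks, each with a specified starting node, that have the following property. For every farthest order from that node, any circuits $C_1,\ldots,C_n$ on $V_1,\ldots,V_n$ with budget $\gamma n$ satisfy $w(C_k)>(5/4-\varepsilon)\tau_k$ for some $k$.*

*Proof.* Let $M$ be a large constant depending on $\varepsilon$, and let $N\ge M^2$ be a power of two. Arrange $N$ *hubs* in a ring. Join each consecutive pair by two paths, called *rails*, each of four edges of length $1/4$. Call such a pair of rails a *block*, and call their first edges, going clockwise, its *gate*. Use shortest-path distances on these $n=7N$ nodes, and fix a shortest path for each pair.

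A farthest order from a hub takes all the hubs, then all the midpoints of rails, and then the remaining nodes. Let $k\ge N$, and let $q$ count the blocks with both midpoints in $V_k$. Then

$$N\le\tau_k\le N+q\le2N.$$

For the middle inequality, if $q=N$ use an Euler circuit of the whole graph. Otherwise go once round the ring, with a detour of length $1$ in each of the $q$ blocks.

Suppose the budget is at most $N/M^2$ and $w(C_k)\le(5/4-\varepsilon)\tau_k$ for all $k$. Call an edge of $C_k$ *long* if its length exceeds $M$. There are at most $3N/M$ long edges. Replace the other edges by their shortest paths, and let $K$ be the graph formed by these paths and the nodes of $V_k$.

Call a block *odd* or *even* according to the number of times $K$ uses its gate, and let $o_k$ count the odd blocks. A shortest path of length $\ell$ uses at most $\ell+1$ gates. So $o_k$ changes by $O(N/M)$ in one step.

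Any two gates form a cut, so a closed walk uses all gates with the same parity. The paths of the long edges must therefore use the gate of every odd block or the gate of every even block. Hence

$$w(C_k)\ge w(K)+\min\{o_k,N-o_k\}-O(N/M). \tag{5}$$

Call a block *regular* if it contains no end of a long edge and $K$ connects its hubs within the block. The graph $K$ has $O(N/M)$ components, and $j\ge2$ blocks that fail to connect their hubs separate the hubs into at least $j$ components. So all but $O(N/M)$ blocks are regular.

In a regular block, the multiplicities in $K$ along each rail have a common parity. Also, each node of $V_k$ on a rail is connected along that rail to a hub. This gives the following bounds on the weight of $K$ in the block.

- If the block is even, both rails are covered or one rail is covered twice. The weight is at least $2$.
- If the block is odd, one rail is covered and the other has even multiplicities. The weight is at least $1$. It is at least $2$ if both midpoints are in $V_k$, and at least $5/2$ if all the nodes of the block are.

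At $k=N$ we have $\tau_k=N$ and $w(C_k)\ge2N-o_k-O(N/M)$. So $o_N>N/2$ when $M$ is large. At $k=n$, if $o_n\ge N/2$, then (5) gives

$$w(C_n)\ge2N+o_n/2+(N-o_n)-O(N/M)\ge5N/2-O(N/M),$$

which is impossible when $M$ is large. So $o_n<N/2$.

It follows that $o_k=N/2+O(N/M)$ at some step $k\ge N$. The bounds on blocks give $w(K)\ge N+q-O(N/M)$. So at that step, by (5),

$$w(C_k)\ge\tau_k+N/2-O(N/M)\ge\left(5/4-O(1/M)\right)\tau_k.$$

For large $M$ this is a contradiction, and we may take $\gamma=1/(7M^2)$. ∎

## 6. DISCUSSION

A bounded number of changes per step does not tie farthest insertion to the factor two for length. The reason is that the farthest order, chosen to control eccentricity, also makes new nodes cheap to attach. That leaves time to repair the subtour gradually. Our proofs depend on this property, and we make no claim for arbitrary orders.

With a constant budget, the best achievable factor lies between $5/4$ and $3/2$ when time is unlimited, and is at most $15/8$ in polynomial time, each up to an arbitrarily small error. Once the shortest circuit is much longer than the diameter, Theorem 1 nearly matches the bound of Christofides and Serdyukov at every step. For points in a Euclidean space of fixed dimension, Arora's approximation scheme [1] can supply the targets of Theorem 2 with $\alpha=1+\varepsilon$.

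These are worst-case results, and we have not tested the heuristic computationally. We have not tried to optimise the budgets, and our bound on the budget in Theorem 2 is exponential in a power of $1/\varepsilon$. The cubic term in Theorem 1 comes only from exact matchings, so the methods of Chekuri and Quanrud [2] may reduce it. The main question left open is whether the factor $3/2+\varepsilon$, with no additive term, is possible in polynomial time on every network obeying the triangle inequality.

## REFERENCES

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J ACM 45 (1998), 753–782

[2] C. Chekuri and K. Quanrud, Faster approximations for Metric-TSP via linear programming, arXiv:1802.01242, 2018

[3] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976

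[4] A. Dvoretzky and T. Motzkin, A problem of arrangements, Duke Math J 14 (1947), 305–313

[5] M.E. Dyer and A.M. Frieze, A simple heuristic for the p-centre problem, Oper Res Lett 3 (1985), 285–288

[6] T.F. Gonzalez, Clustering to minimize the maximum intercluster distance, Theor Comput Sci 38 (1985), 293–306

[7] A. Gu, A. Gupta and A. Kumar, The power of deferral: maintaining a constant-competitive Steiner tree online, SIAM J Comput 45 (2016), 1–28

[8] J.A. Hoogeveen, Analysis of Christofides' heuristic: some paths are more difficult than cycles, Oper Res Lett 10 (1991), 291–295

[9] M. Imase and B.M. Waxman, Dynamic Steiner tree problem, SIAM J Discrete Math 4 (1991), 369–384

[10] T. Ito, E.D. Demaine, N.J.A. Harvey, C.H. Papadimitriou, M. Sideri, R. Uehara and Y. Uno, On the complexity of reconfiguration problems, Theor Comput Sci 412 (2011), 1054–1065

[11] A.R. Karlin, N. Klein and S. Oveis Gharan, A (slightly) improved approximation algorithm for metric TSP, Proc 53rd ACM Symposium on Theory of Computing, 2021, 32–45

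[12] L. Kozma, The price of incrementality in k-center clustering, arXiv:2606.08713, 2026

[13] J.D. Lamb, Insertion heuristics for central cycle problems, University of Aberdeen Business School

[14] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J ACM 46 (1999), 787–832

[15] N. Megow, M. Skutella, J. Verschae and A. Wiese, The power of recourse for online MST and TSP, SIAM J Comput 45 (2016), 859–880

[16] M.H. Overmars, The design of dynamic data structures, Lecture Notes in Computer Science 156, Springer, Berlin, 1983

[17] D.J. Rosenkrantz, R.E. Stearns and P.M. Lewis II, An analysis of several heuristics for the traveling salesman problem, SIAM J Comput 6 (1977), 563–581

[18] A. Schrijver, Combinatorial optimization: polyhedra and efficiency, Springer, Berlin, 2003

[19] A.I. Serdyukov, On some extremal walks in graphs (in Russian), Upravlyaemye Sistemy 17 (1978), 76–79

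[20] N. Solomon and S. Solomon, A generalized matching reconfiguration problem, Proc 12th Innovations in Theoretical Computer Science Conference, 2021
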